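# Sharp smallness conditions for blended Anderson / NGMRES acceleration of the Navier–Stokes Picard iteration: constant versus adaptive depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Rebholz recently analyzed a blend of Anderson acceleration and nonlinear GMRES, called AAg, for the Navier–Stokes Picard iteration. They assume small data, $\kappa<1$, and bounded extrapolation coefficients. We keep a coefficient bound and determine how far smallness can be weakened when it is measured by the Besov norms $B^{-s}_{\infty,p}$ of the solution. The domain is any smooth bounded domain in three dimensions with no-slip walls.

With constant depth, AAg converges locally at a uniform rate if the solution is small in $B^{-1/2}_{\infty,2}$, however large $\kappa$ is. No weaker norm of the scale gives a uniform rate: there are arbitrarily small nonsingular solutions near which every extrapolation with bounded coefficients stalls for a prescribed number of steps. The cause is a helical $\alpha$-effect that is present in the Picard linearization but cancels in the Navier–Stokes linearization. For the adaptive depth strategy of He and Rebholz the sharp space is the smaller $B^0_{\infty,2}$. Beyond it, special initial guesses arbitrarily close to the solution make the strategy freeze forever, although every constant depth converges. Finally, we construct a smooth (large) force and an initial guess for which AAg fails to converge under every choice of depths.

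## 1 Introduction

Anderson acceleration (AA) [1] and nonlinear GMRES (NGMRES) [23] are effective ways to speed up the Picard iteration for the steady Navier–Stokes equations (NSE), and both have a convergence theory in that setting [15, 8]. The method AAg, introduced by He [6], extrapolates as AA does but chooses its coefficients from true nonlinear residuals, as NGMRES does. With $q$ the Picard map and $g$ the NSE residual, it reads as follows.

**Algorithm 1 (AAg).** Given $u_0$, depths $0\le m_k\le k$ and $\Lambda\in[1,\infty]$, compute for $k=0,1,\dots$, until $g(u_k)=0$,

$$u_{k+1}=\sum_{j=k-m_k}^{k}\alpha_j\,q(u_j),$$

where the coefficients are any solution of

$$\min\Big\{\Big\|\sum_{j=k-m_k}^k\alpha_j\,g(q(u_j))\Big\|_{V'}\ :\ \sum_j\alpha_j=1,\ \ \sum_j|\alpha_j|\le\Lambda\Big\}.\tag{1.1}$$

The original method has $\Lambda=\infty$. Its analysis assumes bounded coefficients, and a run that obeys $\sum_j|\alpha_j|\le\Lambda$ is also a run of Algorithm 1 with that $\Lambda$. This form of the bound goes back to Toth and Kelley [20], and it is imposed as a constraint in [11].

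Let $\gamma_{k+1}$ be the minimum in (1.1) divided by $\|g(u_k)\|_{V'}$. He and Rebholz [7] prove that $\gamma_{k+1}$ bounds the residual ratio up to higher order terms. They use this to design the following rule.

**Adaptive depth strategy.** Start with a maximum depth $\bar m\ge1$ and use $m_k=\min\{k,\bar m\}$. After each step, raise $\bar m$ by one if

$$\left|\gamma_{k+1}-\frac{\|g(u_{k+1})\|_{V'}}{\|g(u_k)\|_{V'}}\right|<\tau .\tag{1.2}$$

The tolerance in [7] is $\tau=0.01$. The theory there requires $\kappa=M\nu^{-2}\|f\|_{-1}<1$, whereas the experiments have $\kappa\gg1$. Removing this assumption is left open, and the adaptive strategy is supported by experiments only.

The purpose of this paper is to find how far the smallness assumption can be weakened for each way of choosing the depth. We measure a solution $u^*$ by its norm $[u^*]_{s,p}$ in $B^{-s}_{\infty,p}$. These norms discount eddies of size $\ell$ by the factor $\ell^s$, so they get weaker as $s$ or $p$ increases. There are four results, all for the continuous problem in an arbitrary smooth bounded domain of $\mathbb R^3$. The first three concern finite $\Lambda$.

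First, if $\Lambda[u^*]_{1/2,2}$ is small, then every constant depth converges locally, with radius and rate independent of $\kappa$. The residual expansion of [7] also holds, without its factor $(1-\kappa)^{-2}$ (Theorem 3.1).

Second, this cannot be improved within the scale. For $s>1/2$, and for $s=1/2$ with $p>2$, there are arbitrarily small nonsingular solutions near which AAg makes essentially no progress for any prescribed number of steps (Theorem 5.2). The same holds for every extrapolation of the Picard iteration with bounded coefficients, at any depth.

Third, the adaptive strategy has a different threshold. It converges locally if $\Lambda[u^*]_{0,2}$ is small (Theorem 3.2). For $s>0$, and for $s=0$ with $p>2$, it can freeze at a non-solution from special initial guesses, from which every constant depth converges (Theorem 5.4).

Fourth, at large data no depth strategy is safe. For one smooth force and one initial guess, AAg stays on two non-solutions forever, whatever depths are used, and $\gamma_{k+1}$ predicts the residual ratio exactly at every step (Theorem 5.5).

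Beyond small data, the closest earlier results are one-step estimates for noncontractive iterations, for AA in [14] and for NGMRES in [9]. They do not identify a class of flows on which the methods converge. Cycles and divergence of AA have been constructed for specially designed contractions in [12, 11, 17]. For linear problems, it is known that full depth AA breaks down when GMRES stagnates [22, 16], and complete stagnation of GMRES is studied in [24]. Our freezing example realizes this breakdown for the nonlinear NSE, at a solution where the Picard map is a strong contraction.

Two of our tools are borrowed. The helical flows and their two-scale limit come from the $\alpha$-effect of dynamo theory [3, 18, 13], whose hydrodynamic analogue is studied in [5]. What we add is that this effect governs the Picard linearization, and that it places eigenvalues near the circle $|\lambda-1|=1$, where extrapolation is useless. To turn eigenvalues into stagnation in an arbitrary norm, we use a maximization argument of Zenger [25].

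Section 2 collects preliminaries and Section 3 proves the convergence results. Section 4 studies helical flows, Section 5 gives the lower bounds and counterexamples, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

## 2 Notation and Preliminaries

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set with smooth boundary, and $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product. We take $\nu=1$, which amounts to replacing $u$ by $u/\nu$ and $f$ by $f/\nu^2$.

Let $V$ be the space of divergence-free fields in $H^1_0(\Omega)^3$, with inner product $\langle u,v\rangle=(\nabla u,\nabla v)$. With $A$ the Stokes operator, let $V_\sigma=D(A^{\sigma/2})$ and $\|h\|_\sigma=\|A^{\sigma/2}h\|_{L^2}$. Thus $\|\cdot\|_0$ is the $L^2$ norm and $\|\cdot\|_1$ is the norm of $V$. Stokes regularity [19] and interpolation give $V_\sigma\subset H^\sigma(\Omega)^3$ for $0\le\sigma\le2$. In particular $V_{1/2}\subset L^3$. An eigenfunction expansion gives

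$$\|h\|_{1/2}=\sup\{|\langle h,\chi\rangle|:\ \|\chi\|_{3/2}\le1\}.\tag{2.1}$$

We identify $V'$ with $V$ by the Riesz map, so that $\|g(u)\|_{V'}=\|g(u)\|_1$. Spaces are complexified when we discuss eigenvalues.

### 2.1 NSE and Picard preliminaries

Define $B:V\times V\to V$ by

$$\langle B(u,h),\chi\rangle=(u\cdot\nabla h,\chi)=-(u\cdot\nabla\chi,h),$$

and let $M$ be its norm. The residual and the Picard map are given by

$$g(u)=u+B(u,u)-f,\qquad q(u)+B(u,q(u))=f .$$

A *solution* is a zero $u^*$ of $g$, and it satisfies $M\|u^*\|_1\le\kappa$. Every $u^*\in V$ is a solution for the force $f=u^*+B(u^*,u^*)$.

The operators $T_u=B(u,\cdot)$ and $K_u=B(\cdot,u)$ are compact on $V$. Since $T_u$ is skew-adjoint, $\|(I+T_u)^{-1}\|\le1$ and $q$ is smooth. Hölder's and Sobolev's inequalities give

$$\|T_uh\|_1,\ \|K_uh\|_1\ \le\ \min\{C_0\|u\|_{L^3}\|h\|_1,\ \|u\|_{L^\infty}\|h\|_0\}.\tag{2.2}$$

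The Picard residual $w=q(u)-u$ solves $(I+T_u)w=-g(u)$, and as in [8],

$$\|w\|_1\le\|g(u)\|_1,\qquad g(q(u))=B(w,q(u)).\tag{2.3}$$

At a solution $u^*$ we write $T=T_{u^*}$, $K=K_{u^*}$ and

$$\mathcal L=g'(u^*)=I+T+K,\qquad G=q'(u^*)=-(I+T)^{-1}K .$$

We call $u^*$ *nonsingular* if $\mathcal L$ is invertible. The errors $z=u-u^*$ and $x=q(u)-u^*$ satisfy

$$x+B(u,x)=-B(z,u^*),\qquad g(u)=\mathcal Lz+B(z,z).\tag{2.4}$$

### 2.2 Weak norms of the velocity

Extend $u\in V$ by zero, and let $\Delta_j$, $j\ge0$, be the inhomogeneous Littlewood–Paley blocks. For real $s$ and $1\le p\le\infty$, set

$$[u]_{s,p}=\big\|\big(2^{-sj}\|\Delta_ju\|_{L^\infty}\big)_{j\ge0}\big\|_{\ell^p}.$$

We have $[u]_{s',p'}\le C[u]_{s,p}$ if $s'>s$, or if $s'=s$ and $p'\ge p$. It is therefore enough to treat the borderline values of $s$. We use two standard embeddings [2, 21]:

$$[u]_{1/2,2}\le C\|u\|_1,\qquad \|u\|_{L^3(\Omega)}\le C[u]_{0,2}.\tag{2.5}$$

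The first is Bernstein's inequality. The second follows from $B^0_{\infty,2}\subset\mathrm{bmo}$ and the John–Nirenberg inequality.

**Lemma 2.1.** *For $u,h\in V$ and $\chi\in V_{3/2}$,*

$$|\langle T_uh,\chi\rangle|+|\langle K_uh,\chi\rangle|\le C[u]_{1/2,2}\big(\|h\|_0\|\chi\|_{3/2}+\|h\|_{1/2}\|\chi\|_1\big).\tag{2.6}$$

*Moreover, there is $C_1=C_1(\Omega)$ such that*

$$\|T_uh\|_{1/2}+\|K_uh\|_{1/2}\le C_1\min\{[u]_{1/2,2},\ \|u\|_{1/2}\}\,\|h\|_{1/2}.\tag{2.7}$$

The proof is in the Appendix.

## 3 Convergence analysis of AAg

### 3.1 Constant depth

**Theorem 3.1.** *Let $\Lambda<\infty$ and $m_k\le m$ for all $k$. Let $u^*$ be a solution, and suppose that*

$$\rho:=2C_1\Lambda[u^*]_{1/2,2}\le\tfrac12,\qquad \|u_0-u^*\|_{1/2}\le\frac1{4C_1}.$$

*Then the iterates of Algorithm 1 converge to $u^*$ in $V$, and*

$$\|u_k-u^*\|_{1/2}\le\rho^{\lceil k/(m+1)\rceil}\|u_0-u^*\|_{1/2}.\tag{3.1}$$

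*Moreover, with $C=C(\Omega)$,*

$$\Big|\,\|g(u_{k+1})\|_1-\gamma_{k+1}\|g(u_k)\|_1\Big|\le C\Lambda^2\kappa^2\max_{k-m_k\le j\le k}\|g(u_j)\|_1^2.\tag{3.2}$$

**Remark 3.1.** By (2.5), the condition on $u^*$ holds when $\Lambda\kappa$ is small. It also holds for arbitrarily large $\kappa$: the waves $U$ of Section 4 have $[U]_{1/2,2}=O(N^{-1/2})$, while $\|U\|_1$ is of order $N$. Unlike the estimate in [7], the theorem is local. The substitute for [7, Lemma 3.1] is (3.4) below.

*Proof.* Let $z,x$ be as in (2.4), with $C_1\|z\|_{1/2}\le1/4$. Put $R=[u^*]_{1/2,2}$, so that $C_1R\le1/4$. Writing $B(u,x)=Tx+T_zx$ and applying (2.7) to both identities in (2.4) gives

$$\|x\|_{1/2}\le2C_1R\|z\|_{1/2},\qquad \|g(u)\|_{1/2}\ge\tfrac12\|z\|_{1/2}.\tag{3.3}$$

Skew-symmetry and (2.2) give $\|x\|_1\le\|T_zu^*\|_1\le C_0\|z\|_{L^3}\|u^*\|_1$. Hence

$$\|q(u)-u^*\|_1\le C\kappa\|u-u^*\|_{1/2}\le C'\kappa\|g(u)\|_1.\tag{3.4}$$

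Let $x_j=q(u_j)-u^*$ and $\bar x=u_{k+1}-u^*=\sum_j\alpha_jx_j$. By (3.3),

$$\|\bar x\|_{1/2}\le\rho\max_{k-m_k\le j\le k}\|u_j-u^*\|_{1/2}.$$

By induction, the iterates stay in the ball and satisfy (3.1). Convergence in $V$ follows from the first inequality in (3.4). Finally, (2.4) gives

$$g(u_{k+1})-\sum_j\alpha_jg(q(u_j))=B(\bar x,\bar x)-\sum_j\alpha_jB(x_j,x_j).$$

The right side has norm at most $2M\Lambda^2\max_j\|x_j\|_1^2$, and (3.4) yields (3.2). ∎

### 3.2 Adaptive depth

The adaptive strategy may keep an old iterate forever, so the preceding argument does not apply to it. A stronger norm repairs this.

**Theorem 3.2.** *Let $\Lambda<\infty$ and $0<\tau\le1/2$. If $u^*$ is a solution with $C_0\Lambda\|u^*\|_{L^3}\le1/8$, and $M\|u_0-u^*\|_1\le1$, then AAg with the adaptive depth strategy converges to $u^*$ in $V$.*

**Remark 3.2.** By (2.5), the condition on $u^*$ holds when $\Lambda[u^*]_{0,2}$ is small.

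*Proof.* Let $\eta=C_0\|u^*\|_{L^3}\le1/(8\Lambda)$ and $e_k=\|u_k-u^*\|_1$. From (2.2) and (2.4),

$$\|q(u)-u^*\|_1\le\eta\|u-u^*\|_1,\qquad \langle g(u),u-u^*\rangle\ge(1-\eta)\|u-u^*\|_1^2.\tag{3.5}$$

Thus $e_{k+1}\le\frac18\max_{k-m_k\le j\le k}e_j$, and $Me_k\le1$ for all $k$. The Picard step is admissible in (1.1), so (2.3) gives

$$\gamma_{k+1}\le\frac{\|g(q(u_k))\|_1}{\|g(u_k)\|_1}\le\eta+M\|q(u_k)-u^*\|_1\le2\eta\le\tfrac14 .$$

If test (1.2) fails only finitely often, then $\|g(u_{k+1})\|_1\le\frac34\|g(u_k)\|_1$ for large $k$, and $e_k\to0$ by (3.5). Otherwise $k-m_k\to\infty$, since $k-\bar m$ increases by one at each failure and never decreases. Then $\limsup e_k\le\frac18\limsup e_k$, and again $e_k\to0$. ∎

## 4 Helical flows and the Picard linearization

Let

$$W_1(t)=(0,\sin t,\cos t),\qquad W_2(t)=(\cos t,0,\sin t),\qquad W_3(t)=(\sin t,\cos t,0),$$

so that $\operatorname{curl}W_i(Nx_i)=NW_i(Nx_i)$. For $\zeta\in C_c^\infty(\Omega)$, define the smooth divergence-free wave

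$$U[\zeta,i,N]=N^{-1}\operatorname{curl}\big(\zeta W_i(Nx_i)\big)=\zeta W_i(Nx_i)+N^{-1}\nabla\zeta\times W_i(Nx_i).$$

We superpose finitely many waves $U_l=U[\zeta_l,i_l,N_l]$, $1\le l\le L$, with $N_l=2^ln$. The limit $n\to\infty$ is always taken last. Constants in $O(\cdot)$ may depend on the cutoffs, on $L$ and on fixed test fields.

**Lemma 4.1.**

*(a) Suppose $|\zeta_l|\le c$ for all $l$, and let $s\in\{0,1/2\}$. For large $n$,*

$$\Big[\sum_lN_l^sU_l\Big]_{s,p}\le CcL^{1/p},$$

*where $C$ is an absolute constant.*

*(b) Let $h\in V$ be smooth and $U=U[\zeta,i,N]$. Put*

$$\Psi=N^{-2}\operatorname{curl}\big(\zeta h_iW_i'(Nx_i)\big)=N^{-1}\zeta h_iW_i'(Nx_i)+O(N^{-2}).$$

*Then $\|T_Uh\|_1=O(1/N)$ and $\|K_Uh-\Psi\|_1=O(1/N)$.*

The proof is in the Appendix. At the critical amplitude $N^{1/2}$, the waves have a nontrivial mean effect. For bounded functions $a=(a_1,a_2,a_3)$, define

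$$\langle\mathcal C_ah,\chi\rangle=\sum_{i=1}^3\big(a_ih_i,(\operatorname{curl}\chi)_i\big).$$

This operator maps $V_0$ boundedly into $V$. It is therefore compact on $V$ and on $V_{1/2}$, with the same nonzero eigenvalues and algebraic multiplicities. Its norm on $V$ is at most $C\|a\|_{L^3}$.

**Lemma 4.2.** *Let*

$$u^n=\sum_{l=1}^LN_l^{1/2}U_l,\qquad a_i=\frac12\sum_{l:\,i_l=i}\zeta_l^2 .$$

*Let $t(\omega)$ and $\mu(\omega)$ be real polynomials such that $\beta=\mu(t-\mu)$ is not constant. Put $F_n(\omega)=I+t(\omega)T_{u^n}+\mu(\omega)K_{u^n}$, and fix $\omega_0\in\mathbb C$.*

*(a) If $I-\beta(\omega_0)\mathcal C_a$ is invertible, then $F_n(\omega_0)$ is invertible on $V$ for large $n$.*

*(b) Otherwise, every disc centered at $\omega_0$ contains, for large $n$, a point $\omega$ at which $F_n(\omega)$ has a nontrivial kernel in $V$.*

*(c) In (b), $\omega$ can be taken real if $\omega_0$ is real, $\beta'(\omega_0)\ne0$, and $1/\beta(\omega_0)$ is an algebraically simple eigenvalue of $\mathcal C_a$.*

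The proof is in the Appendix.

**Remark 4.1.** The NSE linearization has $t=\mu=1$, so $\beta=0$ and the mean effect cancels. The Picard eigenvalue problem $Gh=\lambda h$ has $t=1$ and $\mu=1/\lambda$. In the limit it requires $\lambda^2/(\lambda-1)$ to be an eigenvalue of $\mathcal C_a$. Eigenvalues in $(0,4)$ thus correspond to the circle $\lambda=1+e^{i\phi}$.

Write $\mathcal C_1$ for $\mathcal C_a$ with $a=(1,1,1)$. It is self-adjoint on $V$.

**Lemma 4.3.** *For real $N$ with $|N|$ large, $\mathcal C_1$ has an eigenvalue within $C/N^2$ of $1/N$.*

*Proof.* Take $h=U[\zeta,3,N]$ with a fixed $\zeta\ne0$. Then $\|h\|_1\ge c|N|$ and $\|\operatorname{curl}h-Nh\|_{L^2}\le C$. Since

$$\langle h-N\mathcal C_1h,\chi\rangle=(\operatorname{curl}h-Nh,\operatorname{curl}\chi),$$

we get $\|(\mathcal C_1-1/N)h\|_1\le CN^{-2}\|h\|_1$. The spectral theorem finishes the proof. ∎

## 5 Lower bounds and counterexamples

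### 5.1 Sharpness for constant depth

We first show that eigenvalues near the circle force stagnation in every norm. The maximization in the proof is Zenger's device [25].

**Lemma 5.1.** *Let $k_0\ge1$, $J=k_0+1$ and $\phi_j=(2j-1)\pi/(2J)$. There is $\varepsilon>0$ with the following property. Suppose a real operator $G$ on $V$ has eigenvalues $\lambda_j$ with $|\lambda_j-1-e^{i\phi_j}|<\varepsilon$ for $1\le j\le J$. Then for every norm $\|\cdot\|_*$ on $V$ there is a real $h\ne0$ such that*

$$\|\varphi(G)h\|_*\ge\|h\|_*$$

*for all real polynomials $\varphi$ of degree at most $k_0$ with $\varphi(1)=1$.*

*Proof.* Consider the $J$ linear equations

$$\sum_{j=1}^Jc_j\operatorname{Re}(\lambda_j-1)^r=\delta_{r0},\qquad 0\le r\le k_0 .$$

When $\lambda_j=1+e^{i\phi_j}$, the matrix $(\cos r\phi_j)$ is invertible and the solution is $c_j=1/J$. For small $\varepsilon$ the solution therefore remains positive, and the numbers $\lambda_j,\bar\lambda_j$ are all distinct. Consequently $\sum_jc_j=1$, and $\sum_jc_j\operatorname{Re}\varphi(\lambda_j)=1$ for every $\varphi$ in the statement.

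Choose one eigenvector for each $\lambda_j$. Their real and imaginary parts span a real invariant space $E$ with coordinates $(\xi_1,\dots,\xi_J):E\to\mathbb C^J$ such that $\xi_j(Gh)=\lambda_j\xi_j(h)$. The function $\Pi(h)=\prod_j|\xi_j(h)|^{c_j}$ is homogeneous of degree one. Let $h$ maximize it on the $\|\cdot\|_*$ unit sphere of $E$, so that $\Pi(h)>0$.

Suppose $\|\varphi(G)h\|_*=1-c$ with $c>0$. For small $t>0$, the vector $h_t=(1-t)h+t\varphi(G)h$ has norm at most $1-ct$. Hence $\Pi(h_t)\le(1-ct)\Pi(h)$. But

$$\log\frac{\Pi(h_t)}{\Pi(h)}=\sum_jc_j\log|1+t(\varphi(\lambda_j)-1)|=O(t^2),$$

which is a contradiction. ∎

A *$\Lambda$-extrapolation* is any sequence in which $u_{k+1}$ is an affine combination of $u_0,\dots,u_k,q(u_0),\dots,q(u_k)$ whose coefficients have $\ell^1$ norm at most $\Lambda$. This includes AAg, AA and NGMRES with bounded coefficients, for all depths and all optimization norms.

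**Theorem 5.2.** *Let $2<p\le\infty$, $0<\delta<1$ and $k_0\ge1$. There is a nonsingular solution $u^*\in C_c^\infty(\Omega)^3$ with $[u^*]_{1/2,p}<\delta$ and the following property. For every $\Lambda<\infty$ and every norm $\|\cdot\|_*\le C\|\cdot\|_1$ on $V$, there is an open set of initial guesses, with $u^*$ in its closure, from which every $\Lambda$-extrapolation satisfies*

$$\|u_k-u^*\|_*\ge(1-\delta)\|u_0-u^*\|_*,\qquad 0\le k\le k_0.\tag{5.1}$$

*There is also such a set on which $\|g(u_k)\|_1\ge(1-\delta)\|g(u_0)\|_1$ for $0\le k\le k_0$.*

**Remark 5.1.** No estimate like (3.1) can therefore hold under smallness in a weaker norm of the scale. This remains so if one allows a uniform prefactor, a smaller neighborhood, or an error norm that depends on the flow. The theorem covers an arbitrarily long but finite number of steps. It does not say that a constant depth run never converges.

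*Proof.* Take $J,\phi_j,\varepsilon$ from Lemma 5.1, and use Lemma 4.2 with $t=1$, $\mu=\omega$ and $\beta=\omega(1-\omega)$. The points $\omega_j=(1+e^{i\phi_j})^{-1}$ satisfy

$$1/\beta(\omega_j)=2+2\cos\phi_j>0 .$$

Choose small open discs $D_j$ about $\omega_j$ on which $\beta\neq0$ and $|1/\omega-1/\omega_j|<\varepsilon$. The image $O_j$ of $D_j$ under $1/\beta$ is an open neighborhood of $2+2\cos\phi_j$.

Apply Lemma 4.3 with $N=a_0/(2+2\cos\phi_j)$. It shows that for large $a_0>0$, the operator $a_0\mathcal C_1$ has an eigenvalue in every $O_j$. Fix such an $a_0$. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ so close to $1$ in $L^3$ that $\mathcal C_a$, with $a_i=a_0\zeta^2$, still has an eigenvalue in every $O_j$. This is possible because isolated eigenvalues persist under small perturbations in norm [10, IV.3.5].

Use $L$ waves in each of the three directions, all with cutoff $(2a_0/L)^{1/2}\zeta$. This produces the same $a$ for every $L$, while Lemma 4.1(a) gives

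$$[u^n]_{1/2,p}\le Ca_0^{1/2}L^{1/p-1/2}\quad\text{for large } n .$$

Fix $L$ so that the right side is below $\delta$, and let $u^*=u^n$ with $n$ large. Lemma 4.2(a) at $\omega_0=1$ shows that $u^*$ is nonsingular. Lemma 4.2(b) gives a point $\omega$ in each $D_j$ at which $I+T+\omega K$ has a kernel. Then $1/\omega$ is an eigenvalue of $G$, so Lemma 5.1 applies. Let $h$ be the vector it provides.

Let $u_0=u^*+\epsilon h'$ with $\|h'-h\|_1<\epsilon_0$ and $0<\epsilon<\epsilon_0$. Since $q$ is smooth and the coefficients are bounded, induction on $k\le k_0$ gives

$$u_k=u^*+\epsilon\,\varphi_k(G)h'+O(\epsilon^2)\quad\text{in }V.$$

Here $\varphi_k$ is a real polynomial of degree at most $k$ with $\varphi_k(1)=1$. It depends on the run, but its coefficients and the remainder are bounded uniformly over all runs. Hence

$$\|u_k-u^*\|_*\ge\epsilon\,(\|h\|_*-C\epsilon_0),$$

which gives (5.1) for small $\epsilon_0$. For the residuals, use the norm $\|h\|_*=\|\mathcal Lh\|_1$ together with (2.4). ∎

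### 5.2 Sharpness for adaptive depth

The two remaining examples rest on one observation.

**Lemma 5.3.** *Let $v_1,v_2\in V$ have distinct residuals $y_i=g(v_i)$ with*

$$\langle y_1,y_2-y_1\rangle=0.\tag{5.2}$$

*Suppose the Picard outputs $q(u_j)$ in (1.1) take exactly the two values $v_1$ and $v_2$. Then for every $\Lambda\in[1,\infty]$, every minimizer gives $u_{k+1}=v_1$.*

*Proof.* If the total weight on $v_2$ is $t$, the squared objective is $\|y_1\|_1^2+t^2\|y_2-y_1\|_1^2$. The value $t=0$ is admissible. ∎

**Theorem 5.4.** *Let $2<p\le\infty$ and $\delta>0$. There is a nonsingular solution $u^*\in C_c^\infty(\Omega)^3$ with*

$$[u^*]_{0,p}<\delta,\qquad[u^*]_{1/2,2}<\delta,$$

*and there are initial guesses arbitrarily close to $u^*$ in $V$, for which the adaptive depth strategy gives*

$$u_k=u_1\quad\text{for all }k\ge1,\qquad g(u_1)\ne0 .$$

*This holds for every $\Lambda\in[1,\infty]$, every $\tau>0$ and every initial maximum depth $\bar m\ge1$.*

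**Remark 5.2.** Given a finite $\Lambda$, take $\delta\le1/(4C_1\Lambda)$. By Theorem 3.1, every constant depth then converges from these same initial guesses, once they are close enough to $u^*$. The bad guesses are found by solving one scalar equation, and we do not claim that they fill an open set.

*Proof.* *Step 1: the flow.* Fix a ball $D$ with closure in $\Omega$. Choose a divergence-free $\psi\in C_c^\infty(D)^3$ such that $d=\partial_1\psi$ has $d_3\not\equiv0$, and put $v=-\Delta\psi$. Let $h\in V$ be smooth and equal to $(1,0,0)$ on $D$. Then $B(h,v)=d$.

Let $\zeta\in C_c^\infty(D)$ satisfy $0\le\zeta\le1$ and equal $1$ on the support of $d$. Define $c$ by $c\|d_3\|_{L^2}=3\|d\|_1$, and set

$$u^*=n^{-1/2}v+cL^{-1/2}\sum_{l=1}^LU[\zeta,3,2^ln].$$

By Lemma 4.1(a), we can fix $L$ so that $[u^*]_{0,p}<\delta$ for large $n$. The same lemma, applied to each wave, gives $[u^*]_{1/2,2}=O(n^{-1/2})$. By (2.7), $\mathcal L$ is injective for large $n$, hence invertible.

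Since $\|u^*\|_{L^\infty}=O(1)$, (2.2) and (2.7) give, in the operator norm of $V$,

$$\|K\|=O(1),\qquad\|K^2\|+\|KT\|\to0.\tag{5.3}$$

Therefore the operator

$$H:=-K(I+T)^{-1}=-K+KT(I+T)^{-1}$$

equals $-K+o(1)$.

*Step 2: a change of sign.* Since $h_3=0$ on $D$, Lemma 4.1(b) gives $d_n:=n^{1/2}Kh\to d$ in $V$. Applying the same lemma to $d$ gives

$$\nabla(Kd_n)=cL^{-1/2}\sum_{l=1}^Ld_3\,W_3''(2^lnx_3)\otimes(0,0,1)+o(1)\quad\text{in }L^2 .$$

The frequencies are distinct and $|W_3''|=1$. Thus $Kd_n\rightharpoonup0$ in $V$ and $\|Kd_n\|_1\to3\|d\|_1$.

The vectors $y_\pm=d_n\mp\frac13Kd_n$ lie in the range of $K$, and $Hy_\pm=-Kd_n+o(1)$ by (5.3). Consequently, the quadratic form $\Phi(y)=\langle y,Hy-y\rangle$ satisfies

$$\Phi(y_\pm)\to(\pm3-2)\|d\|_1^2 .$$

Fix $n$ so large that all the preceding properties hold and $\Phi(y_+)>0>\Phi(y_-)$. In particular, $y_+$ and $y_-$ are linearly independent.

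*Step 3: the nonlinear iteration.* From $\mathcal L=(I+T)(I-G)$ we get $\mathcal LG=H\mathcal L$ and $I-H=\mathcal L(I+T)^{-1}$. So $\mathcal LG$ has the same range as $K$, and $I-H$ is invertible. Choose $\xi_\pm$ with $\mathcal LG\xi_\pm=y_\pm$.

For $\xi$ on the segment $[\xi_-,\xi_+]$, put

$$u_0=u^*+\epsilon\xi,\qquad v_1=q(u_0),\qquad v_2=q(v_1),\qquad y=\mathcal LG\xi\ne0 .$$

Uniformly on the segment,

$$g(v_1)=\epsilon y+O(\epsilon^2),\qquad g(v_2)=\epsilon Hy+O(\epsilon^2).$$

For small $\epsilon>0$ we therefore have $0\ne g(v_1)\ne g(v_2)$. The left side of (5.2) equals $\epsilon^2\Phi(y)+O(\epsilon^3)$, so it has opposite signs at the two endpoints. Hence (5.2) holds for some $\xi$ on the segment.

Start from the corresponding $u_0$. Then $u_1=v_1$, and the left side of (1.2) is zero. Suppose $u_1=\dots=u_k=v_1$ and every test so far has passed. Then $m_k=k$, so the window contains $q(u_0)=v_1$ and copies of $v_2$. Lemma 5.3 gives $u_{k+1}=v_1$. Both $\gamma_{k+1}$ and the observed ratio equal $1$, so the test passes again. ∎

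### 5.3 Failure at every depth

A bounded window eventually discards $v_1$ in the last example. If $v_1$ and $v_2$ form a Picard two-cycle, discarding it does not help.

**Theorem 5.5.** *There are a smooth force and smooth fields $v_1\ne v_2$ in $V$, neither of them a solution, with the following property. For every $\Lambda\in[1,\infty]$ and every sequence of depths, AAg started from $v_2$ takes only the values $v_1$ and $v_2$. The left side of (1.2) is zero at every step.*

**Remark 5.3.** The use of true residuals is essential here. The fixed point residuals at $v_1$ and $v_2$ are opposite, so AA of positive depth moves to their midpoint at its second step. Equation (5.4) below is the steady induction equation of dynamo theory, and $v_1,v_2$ play the role of Elsässer variables [4].

*Proof.* *Step 1: a simple eigenvalue.* By Lemma 4.3, $\mathcal C_1$ has a negative eigenvalue. Let $h^1,\dots,h^r$ be an orthonormal basis of its eigenspace. These fields are smooth, and $\sum_k(h^k,\operatorname{curl}h^k)<0$. So for some $x_0\in\Omega$ and some index $i$, the matrix

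$$\big(h^k_i(x_0)\,(\operatorname{curl}h^l)_i(x_0)\big)_{k,l}$$

has rank one and nonzero trace. It therefore has a simple real eigenvalue. The same is true of its integral over a small ball $D$ about $x_0$.

Starting from $a=(1,1,1)$, increase $a_i$ by $\epsilon\mathbf 1_D$. To first order in $\epsilon$, a semisimple eigenvalue splits according to the eigenvalues of the perturbation compressed to its eigenspace [10, II.2.3]. That compression is the integrated matrix above. So for small $\epsilon>0$, $\mathcal C_a$ has an algebraically simple eigenvalue near the original one. It is real, because nonreal eigenvalues occur in conjugate pairs.

This property survives approximation of $a$ in $L^3$. We may therefore assume that $a_i=\frac12\zeta_i^2$ with $\zeta_i\in C_c^\infty(\Omega)$, and that $\mathcal C_a$ has an algebraically simple eigenvalue $\sigma<0$.

*Step 2: a dynamo.* Apply Lemma 4.2(c) with one wave in each direction and

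$$t=\omega,\qquad\mu=-\omega,\qquad\beta=-2\omega^2,\qquad\omega_0=(-2\sigma)^{-1/2}.$$

It gives a real $\omega$, a field $z=\omega u^n$ and a real $b\ne0$ such that

$$b+B(z,b)-B(b,z)=0.\tag{5.4}$$

By Stokes regularity, $b$ is smooth.

*Step 3: the cycle.* For real $t_1\ne t_2$, let $v_i=z+t_ib$. By (5.4),

$$v_1+B(v_2,v_1)-v_2-B(v_1,v_2)=(t_1-t_2)\big(b+B(z,b)-B(b,z)\big)=0 .$$

With the smooth force $f=v_1+B(v_2,v_1)$, we thus have $q(v_2)=v_1$ and $q(v_1)=v_2$.

Put $X=B(b,z)$ and $Y=B(b,b)$. By (2.3),

$$y_1=g(v_1)=(t_1-t_2)(X+t_1Y),\qquad y_2=g(v_2)=-(t_1-t_2)(X+t_2Y).$$

Testing (5.4) with $b$ and using skew-symmetry gives

$$\langle X,b\rangle=\|b\|_1^2,\qquad\langle Y,b\rangle=0,\qquad\langle Y,z\rangle=-\|b\|_1^2 .$$

So $X$ and $Y$ are linearly independent. Hence $y_1$, $y_2$ and $y_2-y_1$ are all nonzero.

Choose $t_1$ so that $Z=X+t_1Y$ has $\langle Z,Y\rangle\ne0$, and define $t_2$ by $t_1-t_2=2\|Z\|_1^2/\langle Z,Y\rangle$. Then

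$$\langle y_1,y_2-y_1\rangle=(t_1-t_2)^2\big((t_1-t_2)\langle Z,Y\rangle-2\|Z\|_1^2\big)=0 .$$

Suppose all iterates so far lie in $\{v_1,v_2\}$. Then so do the Picard outputs in the window. If only one of the two values occurs, it is the next iterate. If both occur, the next iterate is $v_1$ by Lemma 5.3. In either case the minimum in (1.1) equals $\|g(u_{k+1})\|_1$. ∎

## 6 Conclusions

For AAg with bounded coefficients in three dimensions, we have found the weakest norms of the scale $B^{-s}_{\infty,p}$ in which smallness of the solution gives a local theory. The answer is $B^{-1/2}_{\infty,2}$ for uniform convergence at constant depth, and $B^0_{\infty,2}$ for convergence of the adaptive strategy of [7]. The first limit comes from the Picard linearization and binds every extrapolation method with bounded coefficients. The second comes from the true residual norm and from the rule that retains old iterates while the prediction is accurate. An accurate prediction shows that the higher order terms are harmless, but Theorems 5.4 and 5.5 show that it need not signal progress.

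Several questions remain open. Our examples are three-dimensional, and the threshold for constant depth may be different in two dimensions. We do not know whether a constant depth run can fail for all time near the small solutions of Theorem 5.2. We also do not know whether the traps of Theorems 5.4 and 5.5 can be made to attract an open set of initial guesses.

## Appendix

*Proof of Lemma 2.1.* We use the duality between $B^{-1/2}_{\infty,2}$ and $B^{1/2}_{1,2}$, and the description of the latter by differences [2, 21]. Together they give

$$\Big|\int uF\Big|\le C[u]_{1/2,2}\bigg(\|F\|_{L^1}+\Big(\int_{\mathbb R^3}\frac{\|F(\cdot+y)-F\|_{L^1}^2}{|y|^4}\,dy\Big)^{1/2}\bigg).$$

For a product $F=F_1F_2$, the Cauchy–Schwarz inequality gives

$$\|F(\cdot+y)-F\|_{L^1}\le\|F_1(\cdot+y)-F_1\|_{L^2}\|F_2\|_{L^2}+\|F_1\|_{L^2}\|F_2(\cdot+y)-F_2\|_{L^2}.$$

Hence

$$\Big|\int uF_1F_2\Big|\le C[u]_{1/2,2}\big(\|F_1\|_{H^{1/2}}\|F_2\|_{L^2}+\|F_1\|_{L^2}\|F_2\|_{H^{1/2}}\big).$$

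Both $\langle T_uh,\chi\rangle=-(u\cdot\nabla\chi,h)$ and $\langle K_uh,\chi\rangle=-(h\cdot\nabla\chi,u)$ are sums of such integrals. In them, $F_1$ is a component of $h$ and $F_2$ is a component of $\nabla\chi$. We extend $F_1$ and $F_2$ to $\mathbb R^3$ by an operator that is bounded on both $L^2$ and $H^{1/2}$. The integrals do not change, because $u$ vanishes outside $\Omega$. This proves (2.6).

The same integrals are also bounded by

$$\|u\|_{L^3}\|h\|_{L^3}\|\nabla\chi\|_{L^3}\le C\|u\|_{1/2}\|h\|_{1/2}\|\chi\|_{3/2}.$$

Now (2.7) follows from (2.1). ∎

*Proof of Lemma 4.1.* (a) The wave $U_l$ is the curl of a field bounded by $c/N_l$, and $\|\nabla U_l\|_{L^\infty}\le2cN_l$ for large $n$. Bernstein's inequalities give

$$\|\Delta_jU_l\|_{L^\infty}\le Cc\min\{2^j/N_l,\ N_l/2^j\}.$$

Therefore

$$2^{-sj}N_l^s\|\Delta_jU_l\|_{L^\infty}\le Cc\,2^{-|j-l-\log_2n|/2}.$$

The sum over $l$, as a sequence in $j$, has $\ell^\infty$ norm at most $Cc$ and $\ell^1$ norm at most $CcL$. Its $\ell^p$ norm is thus at most $CcL^{1/p}$.

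(b) Call a field *negligible* if it has the form $F_N\sin(Nx_i)+\tilde F_N\cos(Nx_i)$, where $F_N,\tilde F_N$ are bounded in $C^1$ and supported in $\operatorname{supp}\zeta$. One integration by parts in $x_i$ shows that such a field is $O(1/N)$ in $H^{-1}$. The field $U\cdot\nabla h$ is negligible. Both $h\cdot\nabla U$ and $-\Delta\Psi$ equal $N\zeta h_iW_i'(Nx_i)$ plus a negligible field. Since $\Psi\in V$, both claims follow. ∎

*Proof of Lemma 4.2.* The operator $I-\beta(\omega)\mathcal C_a$ is singular on a discrete set of $\omega$. Let $D$ be a small disc centered at $\omega_0$ whose closure contains no singular point except possibly $\omega_0$. Put $S_n=F_n-I$. By Lemma 4.1(a), $[u^n]_{1/2,2}$ is bounded. By (2.7), $S_n$ extends to $V_{1/2}$ and is bounded there, uniformly in $n$ and $\omega\in\bar D$. All operator norms below are those of $V_{1/2}$, and all limits are uniform in $\omega\in\bar D$.

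*Step 1: weak limits.* For real smooth $h,\chi\in V$, we claim that

$$\langle S_nh,\chi\rangle\to0,\qquad\langle S_n^2h,\chi\rangle\to\beta\langle\mathcal C_ah,\chi\rangle.\tag{A.1}$$

The first limit holds because $u^n$ is the curl of a compactly supported field that is $O(n^{-1/2})$.

For the second, Lemma 4.1(b) gives $S_nh=\mu\Psi^n+r_n$, where $\|r_n\|_1=O(n^{-1/2})$. Uniformly in $\Omega$,

$$\Psi^n=\sum_lN_l^{-1/2}\zeta_lh_{i_l}W_{i_l}'(N_lx_{i_l})+O(n^{-3/2}),\qquad u^n=\sum_lN_l^{1/2}\zeta_lW_{i_l}(N_lx_{i_l})+O(n^{-1/2}).$$

The uniform bound on $S_n$ and (2.1) give $\langle S_nr_n,\chi\rangle\to0$. Moreover,

$$\langle S_n\Psi^n,\chi\rangle=-t\,(u^n\cdot\nabla\chi,\Psi^n)-\mu\,(\Psi^n\cdot\nabla\chi,u^n).$$

Products of two different waves have bounded amplitude and frequency tending to infinity, so they contribute nothing in the limit. For a single wave, averaging over a period with $\nabla\chi$ held fixed gives

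$$\overline{(W_i\cdot\nabla\chi)\cdot W_i'}=-\tfrac12(\operatorname{curl}\chi)_i,\qquad\overline{(W_i'\cdot\nabla\chi)\cdot W_i}=\tfrac12(\operatorname{curl}\chi)_i .$$

By the Riemann–Lebesgue lemma, $\langle S_n\Psi^n,\chi\rangle\to(t-\mu)\langle\mathcal C_ah,\chi\rangle$. This proves (A.1).

*Step 2: reduction to finite dimensions.* Let $P$ project onto the Stokes eigenfunctions with eigenvalue at most $r^4$, and let $Q=I-P$. Then $\|Qh\|_\sigma\le r^{-1}\|h\|_{\sigma+1/2}$. By (2.6) and (2.1), $\|QS_nQ\|\le C/r$, with $C$ independent of $n$ and $r$.

For large $r$, $F_n$ is therefore invertible on $V_{1/2}$ exactly when the Schur complement

$$E_n=I+PS_nP-PS_nQ\,(I+QS_nQ)^{-1}QS_nP$$

is invertible on the range of $P$. This matrix is holomorphic in $\omega$, and

$$E_n=I+PS_nP-PS_n^2P+(PS_nP)^2+R_n,\qquad\|R_n\|\le C/r .$$

The range of $P$ is finite-dimensional and consists of smooth fields. So (A.1) gives

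$$\limsup_{n\to\infty}\ \sup_{\bar D}\big\|E_n-(I-\beta P\mathcal C_aP)\big\|\le C/r.\tag{A.2}$$

*Step 3: counting zeros.* Since $\mathcal C_a$ is compact, $P\mathcal C_aP\to\mathcal C_a$ in norm as $r\to\infty$. Hence $(I-\beta P\mathcal C_aP)^{-1}$ is bounded on $\partial D$, uniformly for large $r$. Also, the nonzero eigenvalues of $P\mathcal C_aP$ converge to those of $\mathcal C_a$, with algebraic multiplicities [10, IV.3.5]. For large $r$, the number of zeros of $\det(I-\beta P\mathcal C_aP)$ in $D$ is thus zero in case (a), positive in case (b), and one in case (c).

Fix a large $r$, and then take $n$ large. By (A.2), the segment joining $E_n$ to $I-\beta P\mathcal C_aP$ consists of invertible matrices at each point of $\partial D$. By the argument principle, $\det E_n$ has the same number of zeros in $D$. In case (c) its single zero is real, because $\det E_n(\bar\omega)=\overline{\det E_n(\omega)}$.

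Finally, $S_n$ maps $V_0$ into $V$ by (2.2), so the kernel of $F_n$ in $V_{1/2}$ lies in $V$. Since $S_n$ is compact on $V$, $F_n$ is invertible on $V$ whenever this kernel is trivial. ∎
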